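# Scheduling Identical Streams Without Communication: The Regret Exponents of Staged Multi-armed Bandits Are 3/4, 2/3, 5/8, … and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a staged multi-armed bandit, a data item passes through a chain of stages, feedback arrives between the actions, and the reward depends on the whole sequence. We study the decentralized problem, in which several streams share one platform and each has its own learner. The streams are stationary, independent and statistically identical, with unknown feedback and reward laws. The learners share a random seed, but cannot exchange messages or detect conflicts. For every finite pipeline with a symmetric resource constraint, we determine the minimax regret over $T$ rounds against the best admissible assignment of plans, up to a factor of at most $\sqrt{\log T}$ and constants that depend on the pipeline. Apart from trivial pipelines, the regret has order $T^{(k+2)/(2k+2)}$. Here $k\in\{1,2,\dots,\infty\}$ is the value of a combinatorial game, and $k=\infty$ gives $\sqrt T$. Every finite $k$ occurs in a pipeline with $k(k+3)$ streams, per-stage core limits and one bit of feedback. A variant of the game gives the exact exponent when conflicts must be avoided with high probability.

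**Index Terms**—Scheduling, staged multi-armed bandits, multi-player bandits, decentralized learning, minimax regret.

## 1 Introduction

A stream mining application sends each data item through a chain of classifiers. At every stage, a scheduler selects a task and a number of cores, and receives feedback that guides its next choice. Kanoun, Tekin, Atienza and van der Schaar [1] modeled this process as a *staged multi-armed bandit* (S-MAB) controlled by one central learner. They left the version with a separate learner for each stream to future work.

A central learner can reach regret $O(\sqrt{T\log T})$ on any fixed pipeline by treating each joint schedule as an arm. When the learners only have to occupy distinct arms of an ordinary bandit, the same rate is possible with no communication at all [3]. One might therefore expect decentralization to leave the rate unchanged in general. We show that its cost can be any one of an infinite sequence of powers of $T$, and we identify that cost for every pipeline.

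Our results concern finitely many identical, stationary streams whose learners share randomness and observe only their own data. Constants may depend on the pipeline.

- We define a computable *coordination index* $k$. For every nontrivial pipeline, the minimax regret is $T^{(k+2)/(2k+2)}$ up to a factor of at most $\sqrt{\log T}$ (Theorem 1). No other exponent is possible.
- One protocol attains all these rates from bandit observations. It needs no knowledge of the feedback law and no Markov or gap assumption.
- We also determine the exponent when, with high probability, no conflict may occur (Theorem 2).
- We construct a pipeline for every finite index (Theorem 3), so each of the exponents $3/4,\ 2/3,\ 5/8,\ 3/5,\dots$ occurs.

Section 2 reviews earlier work and explains where the exponents come from. Section 3 gives the model, and Section 4 defines the regret and the index. Section 5 presents the protocol and the main theorems. Section 6 computes the index of specific pipelines, and Section 7 concludes. The proofs are in the supplemental material at the end.

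## 2 Motivation

### 2.1 Related Work

Decentralized bandits with collisions go back to work such as [5], [6], and are surveyed in [7]. When collisions affect what players observe, the players can use them to send messages. This is exploited in the stochastic setting [8], and recently gave square-root regret in the adversarial setting [9]. Observations that depend on the joint action, as in [10], also provide such a channel. Our model has no channel of this kind.

The closest works study undetectable collisions on ordinary arms. Bubeck and Budzinski [2] obtained regret $O(\sqrt{T\log T})$ without collisions for two players and three arms. Bubeck, Budzinski and Sellke [3] extended this to any number of players and arms. Liu and Sellke [4] found the optimal gap-dependent trade-offs in the same model, using a topological obstruction at several scales. In all three works the minimax exponent is $1/2$.

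We take two ideas from [2], [3]: randomizing the decision thresholds, and keeping the players at neighboring positions in a hierarchy of decisions. From [4] we take the use of several scales and of chains of nearby instances. Such chains are also classical in distributed computing [11]. Shared random thresholds are a basic tool of replicable learning [12], [13], and the one-level version of our protocol is close to that work.

The new elements here are the game that defines the index, the matching bounds for arbitrary symmetric constraints, and the infinite hierarchy. The statement resembles the classification of finite partial monitoring [14], where the only exponents strictly between $0$ and $1$ are $1/2$ and $2/3$.

### 2.2 The Cost of Changing a Schedule

Learners with private data cannot be sure of acting at the same moment. They can, however, change a schedule safely if they take turns and only one learner changes its plan at a time. What matters is therefore whether the nearly optimal schedules are connected by such changes.

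Suppose that the learners have found the schedules within $r$ of the optimum and have settled in one connected component of that set. Agreeing on the schedules within $r/q$ of the optimum takes about $(q/r)\sqrt T$ rounds in expectation. If they can stay in their component meanwhile, this costs regret $q\sqrt T$. But their component may contain none of the better schedules.

If only $k$ successive refinements can be guaranteed, the regret is about $q\sqrt T+Tq^{-k}$. The best choice of $q$ gives $T^{(k+2)/(2k+2)}$. We will make this calculation rigorous and show that no protocol does better.

## 3 System Model

There are $m\ge2$ streams and $l_{\max}$ stages. In each round, each stream processes one item and produces a *trajectory*
$$e=(f_0,a_1,f_1,\dots,a_{l_{\max}},f_{l_{\max}})$$
of feedbacks and actions, followed by a reward $Y\in[0,1]$. Each stage has a finite feedback set. The set of available actions is finite and may depend on the preceding part of the trajectory. Let $d$ be the number of trajectories and $h$ the number of feedback sequences.

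An *environment* specifies the law of each feedback given the preceding part of the trajectory, and the law of $Y$ given the whole trajectory. These laws are arbitrary and unknown.

A *plan* chooses each action as a function of the earlier feedbacks in the round. Let $\mathcal P$ be the set of plans. A *profile* $a\in\mathcal P^m$ assigns a plan to each stream.

The platform is described by a known, nonempty set $\mathcal A\subseteq\mathcal P^m$ of *admissible* profiles, which is invariant under permutations of the streams. The main example is given by *core limits*: each action needs some number of cores, each stage has a capacity, and a profile is admissible if no combination of feedbacks makes it exceed a capacity. A round whose profile is inadmissible is a *conflict*. We use the word *pipeline* for all the known data, including $m$ and $\mathcal A$.

**Assumption 1.** All streams follow the same environment in every round. Their randomness is independent across streams and rounds.

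**Assumption 2.** Learner $i$ observes only the trajectories and rewards of stream $i$. The plans of the other learners do not affect these observations.

The learners know their ranks $1,\dots,m$, the round number and the horizon $T$. They may use shared and private randomness. A *protocol* tells each learner how to choose its plan in each round.

## 4 A Decentralized Staged Learning Framework

### 4.1 Problem formulation

Set $v_p(e)=1$ if the actions in trajectory $e$ are those that plan $p$ prescribes for the feedbacks in $e$, and set $v_p(e)=0$ otherwise. Let $\theta_e$ be the product of the conditional probabilities of the feedbacks in $e$, multiplied by the mean reward of $e$.

The expected reward of $p$ is then $\langle\theta,v_p\rangle$. Moreover, under any plan $p$ with $v_p(e)=1$,
$$\mathbb E\big[Y\,\mathbf 1\{\text{the trajectory is }e\}\big]=\theta_e. \tag{1}$$
For a profile $a$, write $v_a=\sum_i v_{a_i}$. Note that $\|v_a\|_1=mh$.

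**Definition of the regret.** The loss of an admissible profile $a$ is
$$\Delta(a)=\max_{b\in\mathcal A}\langle\theta,v_b\rangle-\langle\theta,v_a\rangle .$$
An inadmissible profile has loss $\Delta(a)=1$. All losses lie in $[0,m]$. If $a(t)$ is the profile of round $t$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta(a(t)).$$

Let $R^*(T)$ be the infimum over protocols of the supremum of $R(T)$ over environments. Let $R^\circ(T)$ be the same quantity for protocols that, in every environment, have no conflict with probability at least $1-1/T$.

The pipeline is *trivial* if all the vectors $v_a$, $a\in\mathcal A$, are equal. Any fixed admissible profile then has zero regret.

### 4.2 The coordination index

A *face* is a set $\arg\max_{a\in\mathcal A}\langle u,v_a\rangle$ with $u\in\mathbb R^d$. These sets correspond to the nonempty faces of the polytope $P=\operatorname{conv}\{v_a:a\in\mathcal A\}$, and $\mathcal A$ itself is one of them. We use three standard facts about polytopes [15]:

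- A face of a face is a face.
- A nonempty intersection of faces is a face.
- Every point lies in the relative interior of the smallest face containing it.

Two profiles are *adjacent* if they differ in the plan of exactly one learner. Connectedness and components of sets of profiles always refer to this adjacency.

Consider the following game between Nature and the team. Start with $F_0=\mathcal A$ and $C_0=\mathcal P^m$. Move $j=1,2,\dots$ has two steps.

1. Nature names a face $F_j\subseteq F_{j-1}$.
2. The team names a component $C_j$ of $F_j$ that is contained in $C_{j-1}$.

If there is no such component, the team is *stuck* and does not complete the move. This happens exactly when $F_j\cap C_{j-1}=\emptyset$.

**Definition.** The *coordination index* $k$ is the supremum of the numbers $J$ for which the team has a strategy that completes $J$ moves against every play of Nature. The index $k^\circ$ is defined in the same way, except that the team must first choose $C_0$ to be a component of $\mathcal A$.

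The team can always complete the first move, so $k\ge1$. We also have $k-1\le k^\circ\le k$. For the first inequality, let Nature open with $\mathcal A$. For the second, note that a strategy for the modified game is also one for the original game. If $\mathcal A$ is connected, then $k^\circ=k$.

Both indices are computable. Repeating a face only gives the team a free move, so the number of further moves that it can guarantee from $(F,C)$ satisfies
$$W(F,C)=\min_{F'\subsetneq F}\ \max_{C'\subseteq C}\ \big(1+W(F',C')\big).$$
Here $F'$ ranges over faces and $C'$ over components of $F'$. An empty maximum is $0$ and an empty minimum is $\infty$. Then $k=1+\min_F\max_C W(F,C)$ and $k^\circ=\max_C W(\mathcal A,C)$.

## 5 Synchronized Descent (SD): A Protocol for the Decentralized S-MAB Problem

SD plays the game above, with the data supplying Nature's moves. Its inputs are a team strategy that completes $J\ge1$ moves of either game, a ratio $q$, and a shared random variable $U$ uniform on $[1,2]$. Put
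$$r_j=q^{-j},\qquad L=|\mathcal P|^m,\qquad \Lambda=2m^2h^2\log(2mdT^2),\qquad \varepsilon_n=3^{-n}\sqrt\Lambda .$$

**Probes.** Consider a play of the game that follows the strategy. Let $E_j$ be the set of trajectories $e$ such that $v_a(e)>0$ for some $a\in F_j$.

If $j<J$ and $e\in E_j$, there is a profile $b_j^e\in C_j\cap F_j$ with $v_{b_j^e}(e)>0$. Indeed, the maximizers of $v_a(e)$ over $F_j$ form a face. Nature may name this face next, so it must meet $C_j$. Thus a component from which the team can continue also lets it explore every trajectory that still matters. If $j=J$ or $e\notin E_j$, let $b_j^e$ be any element of $C_j\cap F_j$.

**Walks.** For every $j\ge1$ and $e$, choose a walk of exactly $L$ steps from $b_{j-1}^e$ to $b_j^e$ inside the connected set $C_{j-1}$. Each step stays in place or moves to an adjacent profile, and the first step stays in place. All probes and walks are agreed in advance as functions of the play so far.

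**Epochs.** A *cycle* consists of $md$ rounds, indexed by pairs $(e,s)$ of a trajectory $e$ and a shift $s\in\mathbb Z_m$. Epoch $n$ consists of $9^n$ cycles. Learner $i$ *holds* a family of profiles $(b^e)_e$ if in round $(e,s)$ it runs coordinate $i+s \pmod m$ of $b^e$.

A learner that holds $(b_{j-1}^e)_e$ runs every coordinate of every probe once per cycle. By (1), epoch $n$ gives it $9^n$ independent samples in $[0,1]$ with mean $\theta_e$, for each $e\in E_{j-1}$. From their averages $\hat\theta_e$ it computes
$$\hat\Delta(a)=\max_{b\in F_{j-1}}\langle\hat\theta,v_b-v_a\rangle,\qquad a\in F_{j-1}.$$

**Algorithm 1** SD, as run by each learner until round $T$.

```
1: F_0 = A; C_0 = the starting set of the game
2: for j = 1, ..., J do
3:    repeat
4:       Hold the probes b_{j-1} during the next epoch n
5:       Compute the estimated losses on F_{j-1} from that epoch
6:    until every estimated loss differs from U r_j by more than 2 ε_n
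7:    S_j = profiles of F_{j-1} with estimated loss below U r_j
8:    F_j = the smallest face containing S_j
9:    C_j = the strategy's reply to F_j
10:   for z = 1, ..., L do
11:      Hold the profiles at step z of the walks during the next epoch
12:   end for
13: end for
14: Hold the probes b_J in all remaining epochs
```

The set $S_j$ always contains a profile with estimated loss zero. Hence $F_j$ is a legal move, and the protocol is well defined whatever the data.

**The regret of SD.** Let $q_0=2\cdot9^{L+1}$.

**Proposition 1.** Under Assumptions 1 and 2, if $q\ge q_0$, then in every environment SD satisfies
$$R(T)\le K\left(q\sqrt{\Lambda T}+\Lambda q^{J+1}+Tq^{-J}\right), \tag{2}$$
where $K$ depends only on the pipeline. With probability at least $1-1/T$, every profile played is a cyclic shift of a profile in $C_0$.

**Setting the parameters.** For finite $k$, take $J=k$ and $q=(T/\Lambda)^{1/(2k+2)}$. For $k=\infty$, take $q=q_0$ and $J=\lceil\log_q\sqrt{T/\Lambda}\,\rceil$. The next theorem shows that these choices give the optimal exponent. Define
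$$\alpha(k)=\frac{k+2}{2k+2},\qquad \alpha(\infty)=\frac12 .$$

**Theorem 1.** Let Assumptions 1 and 2 hold for a nontrivial pipeline with index $k$. There are constants $c,c'>0$, depending only on the pipeline, such that for all sufficiently large $T$,
$$c\,T^{\alpha(k)}\ \le\ R^*(T)\ \le\ c'\,T^{\alpha(k)}(\log T)^{1-\alpha(k)} .$$

**Theorem 2.** Under the same hypotheses, the same bounds hold for $R^\circ(T)$ with $k^\circ$ in place of $k$. The lower bound holds for every protocol whose expected number of conflicts is at most $c\sqrt T$ in every environment.

In particular, whenever exponent $1/2$ is attainable, it is attainable without conflicts. Under core limits, suppose that some plan uses no cores, like the null action of [1]. Then $\mathcal A$ is connected, since the learners can switch to that plan one at a time. Forbidding conflicts then leaves the exponent unchanged.

## 6 Example Pipelines

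### 6.1 Three small cases

**Distinct arms.** Suppose that there is one stage, no feedback and more than $m$ arms, and that the learners must use distinct arms. A face requires certain arms and lets the remaining learners choose among a set of tied arms. By replacing one arm at a time, we see that every component of a face realizes every set of arms allowed by that face. The team is never stuck, so $k=k^\circ=\infty$. Theorem 2 recovers the rate of [3] in $T$, with worse constants.

**Sharing four cores.** Suppose that two streams choose among three tasks that need one, two and three cores, and that four cores are available. The profiles $(2,2)$, $(1,3)$ and $(3,1)$ form a face, and no two of them are adjacent. Whichever one the team names, Nature can name a subface that avoids it. Since $\mathcal A$ is connected, $k=k^\circ=1$, and the exponent is $3/4$.

**Crossing chains.** Suppose that two streams pass through two stages with two actions each and no feedback, and must choose different actions at each stage. Then $\mathcal A$ consists of four isolated profiles with two distinct vectors $v_a$. Here $k=1$ and $k^\circ=0$. The exponent is $3/4$, and avoiding conflicts forces linear regret.

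### 6.2 Every index occurs

**Theorem 3.** For every integer $k\ge1$, there is a pipeline with $k(k+3)$ streams whose two indices both equal $k$. Its admissible set is given by core limits, and the only feedback is one bit observed before the first stage.

For example, there is a pipeline with ten streams whose minimax exponent is $2/3$, and one with eighteen streams whose exponent is $5/8$. The construction uses the feedback bit to make many different profiles have the same expected reward in every environment.

## 7 Conclusion

For identical stationary streams with shared randomness and undetectable conflicts, we have determined the minimax regret exponent of every finite pipeline with a symmetric constraint. For nontrivial pipelines, the possible exponents are exactly $3/4,\ 2/3,\ 5/8,\dots$ and their limit $1/2$. The exponent is fixed by the number of times the team can narrow its choice while remaining in a connected set of good schedules.

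The results concern the dependence on $T$. Our constants are very large, and we make no claim of computational efficiency. The exact logarithmic factors remain open, as does the effect of concept drift.

## Supplemental Material

### A. The upper bounds

We first show that enlarging a set of good profiles to a face loses only a constant factor.

**Lemma 1.** There is a constant $\kappa\ge1$, depending only on the pipeline, with the following property. If $S\subseteq\mathcal A$ is nonempty and $F$ is the smallest face containing $S$, then in every environment
$$\max_{a\in F}\Delta(a)\le\kappa\max_{a\in S}\Delta(a).$$

*Proof.* Let $\bar v$ be the average of the vectors $v_a$, $a\in S$. A face of $P$ contains $\bar v$ if and only if it contains all these vectors. So $\bar v$ is in the relative interior of the face of $P$ corresponding to $F$.

For each $a\in F$ we can therefore write $\bar v=\lambda v_a+(1-\lambda)z$, where $z\in P$ and $\lambda\in(0,1]$ depend only on $(S,a)$. The loss on $\mathcal A$ extends to a nonnegative affine function on $P$. Hence $\lambda\Delta(a)\le\max_{b\in S}\Delta(b)$. Take $\kappa$ to be the largest value of $1/\lambda$ over the finitely many pairs $(S,a)$. ∎

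**The good event.** Fix an environment. Let $G$ be the event that every estimate computed by any learner, in any epoch $n$ ending by round $T$, satisfies
$$|\hat\theta_e-\theta_e|\le\frac{\varepsilon_n}{2mh}.$$
Given the past, a learner's plans for an epoch are fixed. By Hoeffding's inequality, each estimate fails with conditional probability at most
$$2\exp\left(-\frac{2\cdot 9^n\varepsilon_n^2}{4m^2h^2}\right)=\frac1{mdT^2}.$$
There are at most $mdT$ estimates, so $\Pr(G)\ge1-1/T$.

For the analysis, let the protocol run forever, and replace the estimates of all epochs ending after round $T$ by their true values. This does not change the first $T$ rounds. We also ignore the null event that some $Ur_j$ equals some loss.

Let $n_j^i$ be the epoch in which learner $i$ passes the test in line 6 at level $j$. Set $n_0^i=-L$ and $\bar n_j=\max_i n_j^i$. The first test at level $j$ takes place in epoch $n_{j-1}^i+L+1$.

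**Lemma 2.** On $G$, the following hold for $1\le j\le J$.

(a) All learners compute the same $F_j$ and $C_j$. The face $F_j$ contains an optimal profile, and $\Delta\le2\kappa r_j$ on $F_j$.

(b) For all learners $i$ and $i'$, we have $|n_j^i-n_j^{i'}|\le1$.

(c) Let $\rho_j=\min_{a\in F_{j-1}}|\Delta(a)-Ur_j|$, and let $n_j^*$ be the least $n\ge1$ with $3\varepsilon_n<\rho_j$. Then $\bar n_j\le\max\{\bar n_{j-1}+L+1,\ n_j^*\}$.

*Proof.* We use induction on $j$. The face $F_{j-1}$ is common to all learners and contains an optimal profile. Since $\|v_b-v_a\|_1\le2mh$, any test at level $j$ in epoch $n$ has $|\hat\Delta(a)-\Delta(a)|\le\varepsilon_n$ for all $a\in F_{j-1}$.

If the test passes, each estimated loss is on the same side of $Ur_j$ as the true loss. Every learner thus obtains
$$S_j=\{a\in F_{j-1}:\Delta(a)<Ur_j\}.$$
This set contains an optimal profile, and Lemma 1 gives (a).

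Any test in an epoch $n\ge n_j^*$ passes, because $\rho_j-\varepsilon_n>2\varepsilon_n$. Conversely, a test that passes in epoch $n$ implies $\rho_j>\varepsilon_n=3\varepsilon_{n+1}$, so $n\ge n_j^*-1$. Therefore
$$\max\{n_{j-1}^i+L+1,\ n_j^*-1\}\ \le\ n_j^i\ \le\ \max\{n_{j-1}^i+L+1,\ n_j^*\}.$$
This gives (c). Together with (b) at level $j-1$, it also gives (b) at level $j$. ∎

**Lemma 3.** On $G$, every profile played is a cyclic shift of a profile in $C_0$. For $1\le j\le J$, every profile played from epoch $\bar n_j+L$ onward is a cyclic shift of a profile in $C_j$.

*Proof.* By Lemma 2(a), all learners use the same walks. For each $e$, concatenate them into one walk with positions $0,\dots,JL$. In epoch $n$, learner $i$ holds position
$$z^i(n)=\sum_{j=1}^J\min\big\{L,\ (n-n_j^i)_+\big\}.$$

By Lemma 2(b), the $j$th summands of two learners differ by at most one. They can differ only if $1\le n-\min_i n_j^i\le L$. These ranges of $n$ are disjoint for different $j$, since $n_{j+1}^i\ge n_j^i+L+1$ for every $i$. So the learners occupy at most two positions, and these are consecutive.

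In round $(e,s)$, the profiles at these positions differ in at most one coordinate. Exactly one learner runs that coordinate. The profile played is thus a cyclic shift of the profile held by that learner. Finally, the whole walk lies in $C_0$, and its positions from $jL$ onward lie in $C_j$. ∎

**Proof of Proposition 1.** The last assertion follows from Lemma 3. For the regret, let $T_j$ be the minimum of $T$ and the number of rounds in epochs $1,\dots,\bar n_j+L$. Losses are invariant under cyclic shifts. By Lemmas 2 and 3, the total loss on $G$ is at most
$$(m+2\kappa)\Big(\sum_{j=1}^J r_{j-1}T_j+r_JT\Big). \tag{3}$$

The first $n$ epochs contain at most $2md\,9^n$ rounds. The definition of $n_j^*$, together with $\rho_j\le Ur_j\le1\le\Lambda$, gives $9^{n_j^*}\le81\Lambda/\rho_j^2$. Iterating Lemma 2(c) gives
$$\bar n_j\le\max_{1\le j'\le j}\big\{n_{j'}^*+(j-j')(L+1)\big\}.$$

Put $M_j=\min\{T,\Lambda/\rho_j^2\}$ and $K_1=162\,md\,9^L$. Since $9^{L+1}\le q/2$, we obtain $T_j\le K_1\sum_{j'\le j}(q/2)^{j-j'}M_{j'}$. Summing the resulting geometric series gives
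$$\sum_{j=1}^J r_{j-1}T_j\le2K_1\sum_{j=1}^J r_{j-1}M_j\le2K_1\sum_{a\in\mathcal A}\sum_{j=1}^J r_{j-1}\min\Big\{T,\frac{\Lambda}{(\Delta(a)-Ur_j)^2}\Big\}. \tag{4}$$

The last expression is random only through $U$. Fix $a$. As $q>6$, there is at most one $j$ with $\Delta(a)\in[r_j/2,\,3r_j]$. The variable $Ur_j$ has density at most $1/r_j$, so the expectation of that term is at most
$$\frac{r_{j-1}}{r_j}\int_{-\infty}^{\infty}\min\{T,\Lambda/x^2\}\,dx=4q\sqrt{\Lambda T}.$$

For every other $j$, we have $|\Delta(a)-Ur_j|\ge r_j/2$. These terms add up to at most $4\Lambda\sum_{j=1}^Jq^{j+1}\le8\Lambda q^{J+1}$.

The complement of $G$ contributes at most $m$ to the regret. Combining these bounds with (3) and (4) proves (2). ∎

**Upper bounds in Theorems 1 and 2.** For finite $k$, the choice $q=(T/\Lambda)^{1/(2k+2)}$ is at least $q_0$ when $T$ is large. The first and third terms of (2) then both equal $T^{\alpha(k)}\Lambda^{1-\alpha(k)}$. The second equals $\sqrt{\Lambda T}$, which is smaller. For $k=\infty$, all three terms are $O(\sqrt{\Lambda T})$. This proves the upper bound of Theorem 1.

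If $k^\circ\ge1$, use a strategy for the modified game and replace $k$ by $k^\circ$. Then $C_0\subseteq\mathcal A$, so there is no conflict on $G$. If $k^\circ=0$, a fixed admissible profile has regret at most $mT$. ∎

### B. The lower bounds

Fix any protocol. We show that if its regret were too small, its behavior in a single round would give the team a strategy that completes too many moves.

**Environments.** For $y\in[1/4,3/4]^d$, let all feedbacks be uniform and independent, and let trajectory $e$ have a Bernoulli reward with mean $y_e$. Then $\theta=y/h$. Write $\Delta_y$ for the loss and $R_y(T)$ for the regret.

At $x_0=(1/2,\dots,1/2)$, all plans have the same expected reward. For each face $F$, take a vector $u$ that defines it, and set $y^F=x_0+\delta u$ for a small $\delta>0$. The optimal set at $y^F$ is exactly $F$. So there is a constant $g\in(0,1]$ such that
$$\Delta_{y^F}(a)\ge g\qquad\text{for every face }F\text{ and every }a\in\mathcal P^m\setminus F .$$

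If $F_1\supseteq\dots\supseteq F_j$, the points $x_0,y^{F_1},\dots,y^{F_j}$ have a common optimal profile. For every profile $a$, the loss $\Delta_y(a)$ is therefore affine in $y$ on their convex hull. It is also nonnegative. Consequently, if $y$ is a convex combination of these points that gives weight $\lambda$ to $y^{F}$, then
$$\Delta_y(a)\ge\lambda g\qquad\text{for all }a\notin F. \tag{5}$$

**Likely profiles.** Fix a round $t$ and a value $\omega$ of the shared randomness. Let $\mu_i^y$ be the conditional law of learner $i$'s plan in that round under environment $y$. By Assumptions 1 and 2, the plans of the learners are conditionally independent. Put
$$N=|\mathcal P|,\qquad \gamma=(2N)^{-m},\qquad \sigma=\frac1{4N\sqrt T},$$
$$H(y)=\prod_{i=1}^m\Big\{p\in\mathcal P:\mu_i^y(p)\ge\frac1{2N}\Big\}.$$

**Lemma 4.** The set $H(y)$ is nonempty and connected, and each of its profiles has conditional probability at least $\gamma$ under $y$. If $\|y-y'\|_\infty\le\sigma$, then $H(y)\cap H(y')\ne\emptyset$.

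*Proof.* Each factor contains a most likely plan, and a product of nonempty sets is connected. The probability bound follows from independence.

Given $\omega$, the laws of a learner's history under $y$ and $y'$ differ only through at most $T$ Bernoulli rewards. Each reward contributes at most $\frac{16}3\|y-y'\|_\infty^2$ to the relative entropy. By the chain rule and Pinsker's inequality, the total variation distance between $\mu_i^y$ and $\mu_i^{y'}$ is at most $2\sqrt T\,\|y-y'\|_\infty\le1/(2N)$.

A most likely plan under $y$ has probability at least $1/N$. It therefore belongs to the $i$th factor of both sets. ∎

**Finite index, Theorem 1.** Set $r_j=\sigma^{j/(k+1)}$, and take $T$ large enough that $r_1\le1/2$. For $1\le j\le k$,
$$r_j\ge\sigma\qquad\text{and}\qquad \sigma\,r_{j-1}/r_j=r_k. \tag{6}$$

For each chain of faces $F_1\supseteq\dots\supseteq F_{k+1}$, define
$$x_1=y^{F_1},\qquad x_{j+1}=(1-r_j)\,x_j+r_j\,y^{F_{j+1}}\quad(1\le j\le k).$$
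The point $x_j$ depends only on $F_1,\dots,F_j$, and gives weight at least $r_{j-1}$ to $y^{F_j}$.

Divide the segment from $x_j$ to $x_{j+1}$ into $\lceil r_j/\sigma\rceil$ equal steps. Call the resulting points, including both ends, the $j$th *grid* of the chain. It has at most $3r_j/\sigma$ points, and consecutive points are within $\sigma$ of each other. By (5),
$$\Delta_y(a)\ge g\,r_{j-1}/2\qquad\text{for }y\text{ in the }j\text{th grid and }a\notin F_j, \tag{7}$$
$$\Delta_{x_{k+1}}(a)\ge g\,r_k\qquad\text{for }a\notin F_{k+1}. \tag{8}$$

Form a weighted list of environments as follows. For every chain and every $j\le k$, include each point of the $j$th grid with weight $\sigma/r_j$. Also include the chain's endpoint $x_{k+1}$ with weight $1$. If there are $B$ chains, the total weight is at most $B(3k+1)$. The list does not depend on $(\omega,t)$.

**Claim.** For each $(\omega,t)$, the weighted sum over this list of the conditional expected losses in round $t$ is at least $\gamma g r_k/2$.

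*Proof.* Suppose that $H(y)\not\subseteq F_j$ for some point $y$ of a $j$th grid. By Lemma 4, (6) and (7), this point alone contributes at least $\gamma gr_k/2$. If $H(x_{k+1})\not\subseteq F_{k+1}$ for some chain, (8) gives the claim in the same way.

Suppose that neither happens for any chain. Then $H(x_j)\subseteq F_j$ for all $j\le k+1$. Let the team answer $F_j$ with the component $C_j$ of $F_j$ that contains the connected set $H(x_j)$. This answer depends only on Nature's moves so far.

We check that $C_{j+1}\subseteq C_j$. Along the $j$th grid, the sets $H(y)$ are connected subsets of $F_j$, and consecutive ones intersect. They all lie in one component of $F_j$, so $H(x_{j+1})\subseteq C_j$. The connected set $C_{j+1}$ lies in $F_j$ and meets $C_j$, so it is contained in $C_j$.

The team thus completes $k+1$ moves against every play of Nature. This contradicts the definition of $k$. ∎

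Average the claim over $\omega$, sum over $t$, and divide by the total weight. Some environment $y$ in the list satisfies
$$R_y(T)\ge\frac{\gamma g}{2B(3k+1)}\,T\,\sigma^{k/(k+1)} .$$
The right side is a positive constant times $T^{1-k/(2k+2)}=T^{\alpha(k)}$. ∎

**Finite index, Theorem 2.** Use the same construction with $k^\circ$ in place of $k$. If $k^\circ=0$, the list consists only of the endpoints $x_1$. For each chain, also place a zeroth grid on the segment from $x_0$ to $x_1$, with at most $3/\sigma$ points and steps of size at most $\sigma$.

Call $(\omega,t)$ *clean* if $H(y)\subseteq\mathcal A$ at every point of every zeroth grid. If $(\omega,t)$ is not clean, a conflict has conditional probability at least $\gamma$ at one of these points. Suppose that the expected number of conflicts is at most $Q$ in every environment. Then
$$\sum_{t=1}^T\Pr\big((\omega,t)\text{ is not clean}\big)\le\frac{3BQ}{\gamma\sigma}.$$
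This is at most $T/2$ when $Q\le\gamma\sqrt T/(24NB)$.

For a clean pair, let the team start with the component $C_0$ of $\mathcal A$ that contains $H(x_0)$. Following the zeroth grid shows that $H(x_1)\subseteq C_0$ for every $F_1$. The strategy in the proof of the claim is therefore legal in the modified game, so the claim holds for every clean pair.

Averaging over clean pairs gives the lower bound with half the constant. It applies to $R^\circ(T)$ for large $T$, because the protocols in its definition have $Q\le1$. ∎

**Infinite index.** A nontrivial pipeline has two disjoint faces $F'$ and $F''$, given by two distinct vertices of $P$. Let
$$y'=(1-\sigma)x_0+\sigma y^{F'},\qquad y''=(1-\sigma)x_0+\sigma y^{F''}.$$
For each $(\omega,t)$, Lemma 4 gives a profile in $H(y')\cap H(y'')$. This profile lies outside at least one of the two faces. By (5),
$$R_{y'}(T)+R_{y''}(T)\ge\gamma g\,\sigma T,$$
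which is a positive constant times $\sqrt T$. This completes the proofs of Theorems 1 and 2. ∎

### C. Proof of Theorem 3

Let $n=k+2$ and write $[j]=\{1,\dots,j\}$. We first solve the game on a labeled graph, and then build a pipeline that has this graph.

**The graph.** Start with a *root* labeled $1$. For each pair $(j,x)$ with $3\le j\le n$ and $1\le x<j$, add a new clique $K_{j,x}$ with one vertex for each label in $[j]\setminus\{x\}$. Join its vertex labeled $j$ to the root.

For $2\le j\le n$, let $\Gamma_j$ consist of the root and the cliques $K_{j',x}$ with $j'\le j$. It is the component of the root in the subgraph induced by the labels $[j]$.

Consider the game on $\Gamma_n$ in which Nature names nested nonempty sets of labels, and the team names nested components of the subgraphs they induce. We show that the team can guarantee exactly $n-2$ moves.

*The team's strategy.* Suppose that the current set is $[j]$, with $j\ge3$, and the current component is $\Gamma_j$. This holds at the start, with $j=n$. Let Nature name $S\subseteq[j]$.

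- If $S=[j]$, the team names $\Gamma_j$ again.
- If $S$ omits some $x<j$, then the clique $K_{j,x}\subseteq\Gamma_j$ carries every label in $S$. From then on, the team names the component containing the surviving vertices of that clique, and is never stuck.
- Otherwise $S=[j-1]$, and the team names $\Gamma_{j-1}$.

The team can be stuck only after reaching $\Gamma_2$, which takes at least $n-2$ completed moves.

*Nature's strategy.* Nature names $[n-1],[n-2],\dots,[2]$ for as long as the team stays with the root. Inside $\Gamma_{j+1}$, the components for the labels $[j]$ are $\Gamma_j$ and the remainders of the cliques $K_{j+1,x}$. Such a remainder lacks the label $x\in[j]$. If the team names it, Nature names $\{x\}$ and the team is stuck.

If the team always stays with the root, it reaches $\Gamma_2$ at move $n-2$. This component is the root alone, and Nature then names $\{2\}$. In no case does the team complete $n-1$ moves.

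**The pipeline.** For each clique $K_{j,x}$, introduce two *roles*, its *link* and its *selector*. The number of roles is
$$2\sum_{j=3}^n(j-1)=k(k+3),$$
and we take this to be $m$.

The initial feedback is one bit. If it is $0$, the first action is a role. If it is $1$, the first action is a label in $[n]$. This stage uses no cores. Every later stage has a single available action and no informative feedback. A plan is thus a pair consisting of a role and a label.

For a set $I$ of roles, a set $X$ of labels and an integer $c$, we can add a stage with capacity $c$. At this stage a stream needs one core if its first action was in $I\cup X$, and none otherwise. Admissibility must hold for every combination of bits. So this stage requires that at most $c$ learners have their role in $I$ or their label in $X$.

First add the stages $(\{\iota\},\emptyset,1)$ for all roles $\iota$. They force every role to be taken exactly once. Given this, let $I$ be the complement of a set $I'$ of roles. The stage $(I,\,X,\,m-|I'|+c)$ then says that at most $c$ of the roles in $I'$ have a label in $X$. Using such stages with $c\in\{0,1\}$, impose three rules.

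1. The link of $K_{j,x}$ has a label in $\{1,j\}$, and its selector has a label in $[j]\setminus\{x\}$.
2. At most one link has a label other than $1$.
3. At most one of the two roles of $K_{j,x}$ has a label other than $j$.

Fix an assignment of roles to learners. There are two kinds of admissible profile.

- All links have label $1$. By rule 3, the selector of each $K_{j,x}$ then has label $j$. We identify this profile with the root.
- Exactly one link, that of some $K_{j,x}$, has label $j$. Its selector has any label $z\in[j]\setminus\{x\}$, and all other roles are as in the root. We identify this profile with the vertex of $K_{j,x}$ labeled $z$.

Two of these profiles differ in exactly one plan if and only if the corresponding vertices are adjacent in $\Gamma_n$. Profiles with different assignments of roles differ in at least two plans. Hence $\mathcal A$ consists of $m!$ disjoint copies of $\Gamma_n$, with no edges between them.

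It remains to identify the faces. There is one trajectory for each role and one for each label. Let $\mathbf e_z$ be the unit vector of the trajectory of label $z$. The profile $a$ corresponding to the vertex of $K_{j,x}$ labeled $z$ satisfies
$$v_a=v_{\mathrm{root}}+(\mathbf e_j-\mathbf e_1)+(\mathbf e_z-\mathbf e_j)=v_{\mathrm{root}}-\mathbf e_1+\mathbf e_z .$$

So $v_a$ depends only on the label of the vertex. All $n$ labels occur, and $P$ is a simplex with one vertex per label. Its faces correspond exactly to the nonempty sets of labels.

In both games of Section 4.2, the team therefore chooses one of the identical copies of $\Gamma_n$ and plays the label game on it. Both indices equal $n-2=k$. ∎
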